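\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dH}{\operatorname{d}_H}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title[Error estimate for the minimum time function]
{A Short Proof of the Error Estimate for the Minimum Time Function
Constructed Via Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baier and Le approximate the minimum time function $T$ of a linear control
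system by interpolating between polytopes which lie within Hausdorff distance
$Ch^p$ of the reachable sets. For strictly expanding reachable sets they bound
the error by $\omega(\Delta_\Gamma)+\omega(Ch^p)$, where $\omega$ is a
non-decreasing modulus of continuity of $T$ and $\Delta_\Gamma$ is the mesh
size. We give a short proof of this estimate under the same hypotheses,
including the tacit and necessary one that $T$ is finite on the computational
domain. The proof follows one ray until it leaves a reachable set. It needs no
theorem on the Hausdorff distance of boundaries, and it uses neither the
convexity of the exact reachable sets nor their continuity in time. It
therefore also covers nonlinear systems with compact reachable sets, under
otherwise unchanged hypotheses.
\end{abstract}

\maketitle

\section{Introduction}

Most numerical methods for the minimum time function $T$ discretize a
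Hamilton-Jacobi-Bellman equation. Error estimates for such schemes are given,
e.g., in \cite{BF,CL,AL}. For linear systems one can instead compute the
reachable sets by set-valued quadrature or Runge-Kutta methods \cite{BLem,V}
and recover $T$ from them. This approach is due to Baier and Le
\cite{BL15,BL}. For each time $t_i$ of a grid they compute a polytope close to
the reachable set $\cR(t_i)$, give its boundary the value $t_i$, and
interpolate linearly in between. Their main result, \cite[Theorem~3.3]{BL},
converts the Hausdorff error of the polytopes into a uniform error bound for
$T$, if the reachable sets expand strictly and $T$ has a modulus of
continuity.

The only proof known to us is the original one, which first appeared in
\cite[Theorem~3.7]{BL15}. It compares boundaries and invokes two auxiliary
results. One is the theorem of Wills \cite{W} that two nonempty, bounded,
closed, convex sets have the same Hausdorff distance as their boundaries. The
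other is the identity $\partial\cR(t)=\{x\colon T(x)=t\}$ of
\cite[Proposition~1]{BL}. One inclusion in this identity is immediate, while
the reverse one is derived there from the convexity of $\cR(t)$, its
continuity in $t$ and the order cancellation law for Minkowski sums.

In this article we replace the comparison of boundaries by two one-sided
bounds for $T$. Up to the error, $T\le t_i$ holds inside the $i$-th polytope
and $T\ge t_i$ holds outside its interior. The first bound is read off from
the definition of the Hausdorff distance. For the second we move away from the
polytope along a normal ray until we leave $\cR(t_i)$. Wills' theorem drops
out, and of \cite[Proposition~1]{BL} only the immediate inclusion is left. The
sole fact quoted from control theory is that $\cR(t)$ is compact.

Moving along an outer normal is a standard device for comparing convex sets,
and we claim no novelty for it (see \cite[Sec.~1.8]{S} and \cite{W} for this
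circle of ideas). The averaging over a simplex which ends the proof is the same
as in \cite{BL}. Our contribution is the observation that these two steps,
applied to $T$ itself, already give the full estimate, with convexity required
only of the computed sets.

Section~\ref{sec:prelim} fixes the notation and the assumptions.
Section~\ref{sec:approx} describes the fully discrete minimum time function,
proves the error estimate and deduces a second estimate in terms of the time
grid. Section~\ref{sec:examples} contains a linear, a nonlinear and a
problematic example, and Section~\ref{sec:concl} some closing comments.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ and $\scal{\cdot}{\cdot}$ for the Euclidean norm and
inner product, $B_r(x)$ for the closed ball with center $x$ and radius $r$, and
$\inter D$, $\partial D$ for the interior and the boundary of $D\subset\R^n$.

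\begin{definition}
The \emph{Hausdorff distance} $\dH(D,E)$ of nonempty compact sets
$D,E\subset\R^n$ is the least $\eps\ge0$ such that every point of either set
lies within distance $\eps$ of a point of the other.
\end{definition}

A \emph{polytope} $P$ is a nonempty bounded set defined by finitely many
non-strict linear inequalities. It may have empty interior. A point
$x\notin\inter P$ cannot satisfy all these inequalities strictly, so there is a
unit vector $l$ with
\begin{equation}\label{eq:normal}
\scal{l}{x-q}\ge0\quad\text{for all }q\in P.
\end{equation}

Let $y(\cdot,x,u)$ be the solution of the linear control system
\begin{equation}\label{eq:dyn}
\dot y(t)=A(t)y(t)+B(t)u(t)\quad\text{for a.e. }t\ge t_0,\qquad y(t_0)=x,
\end{equation}
where a \emph{control} is a measurable function $u\colon[t_0,\infty)\to U$.
Given a target $\cS\subset\R^n$, the \emph{reachable sets} and the
\emph{minimum time function} are
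\begin{gather*}
\cR(t):=\{x\in\R^n\colon y(t,x,u)\in\cS\text{ for some control }u\},\qquad
\cR:=\bigcup_{t\ge t_0}\cR(t),\\
T(x):=\inf\{t\ge t_0\colon x\in\cR(t)\}.
\end{gather*}
Thus $T=t_0$ on $\cS=\cR(t_0)$, and $T$ is finite exactly on $\cR$. We fix a
final time $t_f>t_0$ and adopt the hypotheses of \cite[Assumptions~2.3]{BL}.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}
\item[(i)] The matrix functions $A(\cdot)$ and $B(\cdot)$ are locally
integrable on $[t_0,\infty)$.
\item[(ii)] $U$ is a nonempty compact convex subset of $\R^m$.
\item[(iii)] $\cS$ is a nonempty compact convex subset of $\R^n$.
\item[(iv)] The reachable sets \emph{expand strictly}:
$\cR(s)\subset\inter\cR(t)$ whenever $t_0\le s<t\le t_f$.
\end{enumerate}
\end{assumption}

Under (i) and (ii), the set $E(t)$ of all end points $y(t,0,u)$ is compact, see
\cite[Sec.~2.2, Theorem~1]{LM}. Let $\Psi$ be the fundamental matrix of
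$\dot y=A(t)y$ with $\Psi(t_0)=I_n$. Then
$\cR(t)=\Psi(t)^{-1}\{a-e\colon a\in\cS,\ e\in E(t)\}$ is compact as well.

For $t_0<t\le t_f$ we have
\begin{equation}\label{eq:level}
x\in\cR(t)\ \Longrightarrow\ T(x)\le t,\qquad\quad
T(x)<t\ \Longrightarrow\ x\in\inter\cR(t).
\end{equation}
The first implication holds by the definition of $T$. In the second, $x$
belongs to $\cR(s)$ for some $s<t$, and (iv) applies.

\section{Approximation of the minimum time function}\label{sec:approx}

\subsection{Discrete reachable sets and interpolation}\label{subsec:interp}

Let $t_i=t_0+i\Delta t$ for $i=0,\dots,K$, where $\Delta t=(t_f-t_0)/K$. Using
a set-valued method with step size $h$, \cite[Algorithm~3.2]{BL} produces a
polytope $P_0\subset\cS$ and polytopes $P_1,\dots,P_K$ approximating
$\cR(t_1),\dots,\cR(t_K)$. They are denoted by $\cR_{h\Delta}(t_i)$ in
\cite{BL}. How they are computed plays no role below. The \emph{computational
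domain} is $\Omega:=P_0\cup\dots\cup P_K$.

The \emph{fully discrete minimum time function} $T_{h\Delta}\colon\Omega\to\R$
is first prescribed at the \emph{data points}:
\[
T_{h\Delta}=t_0\ \text{ on }\cS\cap\Omega,\qquad
T_{h\Delta}=t_i\ \text{ on }\partial P_i\quad(i=1,\dots,K).
\]
If several values are prescribed at a point, any of them may be chosen. The
rest of $\Omega$ is covered by a triangulation $\{\Gamma_j\}_{j=1,\dots,M}$
whose vertices are data points, and there $T_{h\Delta}$ is the piecewise linear
interpolant. (In \cite{BL} the vertices are the computed supporting points of
the polytopes.) Let $\Delta_\Gamma$ be the largest diameter of the simplices
$\Gamma_j$. Then for every $x\in\Omega$ there are data points $x_\nu$ and
weights $\lambda_\nu\ge0$ with sum $1$ such that
\begin{equation}\label{eq:average}
T_{h\Delta}(x)=\sum_\nu\lambda_\nu T_{h\Delta}(x_\nu),\qquad
\norm{x-x_\nu}\le\Delta_\Gamma .
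\end{equation}
If $x$ is itself a data point, the sum has the single term $x_1=x$.

\subsection{Error estimate}

The following theorem is \cite[Theorem~3.3]{BL}. We have made explicit that $T$
must be finite on $\Omega$, see Remark~\ref{rem:finite}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass} hold and let $\Omega\subset\cR$. Suppose that
$\omega\colon[0,\infty)\to[0,\infty)$ is non-decreasing and that
\begin{alignat}{2}
|T(x)-T(y)|&\le\omega(\norm{x-y})&\quad&\text{for all }x,y\in\cR,
\label{eq:modulus}\\
\dH(P_i,\cR(t_i))&\le Ch^p&&\text{for }i=1,\dots,K.\label{eq:haus}
\end{alignat}
Then
\begin{equation}\label{eq:main}
\sup_{x\in\Omega}|T(x)-T_{h\Delta}(x)|\le\omega(\Delta_\Gamma)+\omega(Ch^p).
\end{equation}
\end{theorem}

\begin{proof}
Put $\eps:=Ch^p$. We claim that for $x\in\Omega$ and $i=1,\dots,K$
\begin{alignat}{2}
T(x)&\le t_i+\omega(\eps)&\quad&\text{if }x\in P_i,\label{eq:upper}\\
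T(x)&\ge t_i-\omega(\eps)&&\text{if }x\notin\inter P_i.\label{eq:lower}
\end{alignat}
A point of $P_i$ lies within distance $\eps$ of a point of $\cR(t_i)$, where
$T\le t_i$. With \eqref{eq:modulus} this gives \eqref{eq:upper}.

For \eqref{eq:lower} we may assume $T(x)<t_i$, so that $x\in\cR(t_i)$. Take $l$
as in \eqref{eq:normal} for $P=P_i$, and let $z=x+sl$ with $s\ge0$ maximal such
that $z$ lies in the compact set $\cR(t_i)$. Then $z\notin\inter\cR(t_i)$, so
$T(z)\ge t_i$ by \eqref{eq:level}. Choosing $q\in P_i$ with
$\norm{z-q}\le\eps$, we get
\[
s\le s+\scal{l}{x-q}=\scal{l}{z-q}\le\eps .
\]
Hence $T(x)\ge T(z)-\omega(s)\ge t_i-\omega(\eps)$, as claimed.

Both bounds apply on $\partial P_i$, and $T=t_0$ on $\cS$. Therefore
$|T-T_{h\Delta}|\le\omega(\eps)$ at all data points, and \eqref{eq:average}
yields for every $x\in\Omega$
\begin{align*}
|T(x)-T_{h\Delta}(x)|
&\le\sum_\nu\lambda_\nu
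\big(|T(x)-T(x_\nu)|+|T(x_\nu)-T_{h\Delta}(x_\nu)|\big)\\
&\le\omega(\Delta_\Gamma)+\omega(\eps).\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{rem:finite}
The condition $\Omega\subset\cR$ is not written in \cite[Theorem~3.3]{BL}, but
the proof given there uses it when it applies \eqref{eq:modulus} to points of
$\Omega$. It excludes no case in which \eqref{eq:main} is true, because without
it the left-hand side is infinite. Example~\ref{ex:problem} shows that it does
not follow from the other hypotheses. Since $\Omega$ lies within distance
$Ch^p$ of $\cR(t_f)$, it holds for small $h$ whenever
$\cR(t_f)\subset\inter\cR$.
\end{remark}

\begin{remark}\label{rem:general}
The linearity of \eqref{eq:dyn} and Assumptions~\ref{ass}(i)--(iii) served only
to make the sets $\cR(t_i)$ compact. The theorem thus holds, with the same
proof, for any control system and target for which these sets are compact and
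(iv) is satisfied. Moreover, \eqref{eq:modulus} was used only for
$x,y\in\Omega\cup\cR(t_f)$. Both comments also apply to
Proposition~\ref{prop:dt} below.
\end{remark}

The bounds \eqref{eq:upper} and \eqref{eq:lower} are not confined to data
points. They give a second estimate if the triangulation respects the layers
between consecutive polytopes, as it does in \cite[Subsec.~3.3]{BL}.

\begin{proposition}\label{prop:dt}
In addition to the hypotheses of Theorem~\ref{thm:main}, suppose that for each
simplex $\Gamma_j$ there is an index $i\ge1$ such that
$\Gamma_j\subset P_i\setminus\inter P_{i-1}$ and every vertex of $\Gamma_j$
carries the value $t_{i-1}$ or $t_i$. Then
\[
\sup_{x\in\Omega}|T(x)-T_{h\Delta}(x)|
\le\min\{\omega(\Delta_\Gamma),\Delta t\}+\omega(Ch^p).
\]
\end{proposition}

\begin{proof}
Put $\eps:=Ch^p$. In view of Theorem~\ref{thm:main} it suffices to bound the
error by $\Delta t+\omega(\eps)$. At data points this has been done above. Any
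other $x\in\Omega$ lies in some $\Gamma_j$, and with the corresponding index
$i$ we have
\[
t_{i-1}\le T_{h\Delta}(x)\le t_i,\qquad
t_{i-1}-\omega(\eps)\le T(x)\le t_i+\omega(\eps).
\]
The bounds for $T(x)$ are \eqref{eq:lower} for $P_{i-1}$ (or $T\ge t_0$ if
$i=1$) and \eqref{eq:upper} for $P_i$. Subtraction gives the assertion.
\end{proof}

The related bound $2\Delta t$ is stated in \cite[Proposition~5]{BL} for step
sizes which are small compared with the gaps between consecutive reachable
sets. Proposition~\ref{prop:dt} does not involve these gaps.

\section{Examples}\label{sec:examples}

In all examples $[t_0,t_f]=[0,1]$.

\subsection{A linear example}

The mesh size need not tend to zero as the time grid is refined.

\begin{example}
As in \cite[Example~5.1]{BL}, let $\dot y=u$ with $U=[-1,1]^2$ and
$\cS=\{0\}$. Then $\cR(t)=[-t,t]^2$ and $T(x)=\max\{|x_1|,|x_2|\}$, so we can
take $\omega(\delta)=\delta$. Let $P_i=\cR(t_i)$, so that $C=0$, and
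triangulate each layer using only the origin and the corners of the squares.
Every side of $P_K$ is an edge of a triangle, hence $\Delta_\Gamma\ge2$ for all
$K$. The bound \eqref{eq:main} does not tend to zero, whereas
Proposition~\ref{prop:dt} gives the bound $1/K$.
\end{example}

\subsection{A nonlinear example}

The next system is studied numerically in \cite[Subsec.~5.2]{BL}, but lies
outside the theory developed there.

\begin{example}
Consider
\[
\dot y_1=-y_2+y_1u,\qquad \dot y_2=y_1+y_2u,\qquad u\in[-1,1],
\]
with target $\cS=B_{1/4}(0)$. The radius $r=\norm{y}$ satisfies $\dot r=ru$, so
the sets $\cR(t)=B_{e^t/4}(0)$ are compact and expand strictly, and
$\cR=\R^2$. The function $T(x)=\log\max\{1,4\norm{x}\}$ has Lipschitz constant
$4$. By Remark~\ref{rem:general}, for any polygons satisfying \eqref{eq:haus}
the construction of Subsection~\ref{subsec:interp} has error at most
$4\Delta_\Gamma+4Ch^p$.
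\end{example}

\subsection{A problematic example}

The computational domain can contain points from which the target is never
reached.

\begin{example}\label{ex:problem}
Let $n=1$, $\dot y=\max\{1-t,0\}\,u$, $U=[-1,1]$ and $\cS=\{0\}$. For
$0\le t\le1$ we have $\cR(t)=(t-t^2/2)\,U$, and $\cR=\cR(1)=[-\frac12,\frac12]$.
Assumptions~\ref{ass} hold, and $T(x)=1-\sqrt{1-2|x|}$ satisfies
\eqref{eq:modulus} with $\omega(\delta)=\sqrt{2\delta}$. If $\Delta t$ is a
multiple of $h$, the left Riemann sums for $\int_0^{t_i}(1-s)U\,ds$ are
\[
P_i=\Big(t_i-\frac{t_i^2}{2}+\frac{ht_i}{2}\Big)U .
\]
They satisfy \eqref{eq:haus} with $C=\frac12$ and $p=1$. Nevertheless,
$T=\infty$ at the point $(1+h)/2\in P_K$, however small $h$ is.
\end{example}

\section{Conclusions}\label{sec:concl}

The error estimate of Baier and Le follows from two one-sided bounds for the
minimum time function. Their proof requires the exact reachable sets to be
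compact and strictly expanding, and uses convexity only for the computed sets.
As in the original theorem, the accuracy \eqref{eq:haus} of the set-valued
method is a hypothesis. For linear systems, sufficient conditions are given in
\cite{BLem} and \cite[Proposition~4]{BL}. For nonlinear systems it has to be
verified separately, and it can hold for arbitrarily small $h$ only if the sets
$\cR(t_i)$ are convex, since Hausdorff limits of polytopes are convex.

\begin{thebibliography}{99}

\bibitem{AL}
M.~Akian and S.~Liu,
Convergence and error estimates of a semi-Lagrangian scheme for the minimum
time problem, preprint, 2024, arXiv:2407.06969.

\bibitem{BL15}
R.~Baier and T.~T.~T. Le,
Construction of the minimum time function via reachable sets of linear control
systems. Part I: Error estimates, preprint, 2015, arXiv:1512.08617.

\bibitem{BL}
R.~Baier and T.~T.~T. Le,
Construction of the minimum time function for linear systems via higher-order
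set-valued methods, 2018, arXiv:1805.02507.

\bibitem{BLem}
R.~Baier and F.~Lempio,
Computing Aumann's integral, in \emph{Modeling Techniques for Uncertain
Systems} (eds. A.~B. Kurzhanski and V.~M. Veliov), Birkh\"auser, Basel, 1994,
71--92.

\bibitem{BF}
M.~Bardi and M.~Falcone,
An approximation scheme for the minimum time function,
\emph{SIAM J.~Control Optim.}, \textbf{28} (1990), 950--965.

\bibitem{CL}
G.~Colombo and T.~T.~T. Le,
Higher order discrete controllability and the approximation of the minimum time
function, \emph{Discrete Contin.\ Dyn.\ Syst.}, \textbf{35} (2015),
4293--4322.

\bibitem{LM}
E.~B. Lee and L.~Markus,
\emph{Foundations of Optimal Control Theory},
John Wiley \& Sons, New York, 1967.

\bibitem{S}
R.~Schneider,
\emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition,
Cambridge University Press, Cambridge, 2014.

\bibitem{V}
V.~M. Veliov,
Second order discrete approximation to linear differential inclusions,
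\emph{SIAM J.~Numer.\ Anal.}, \textbf{29} (1992), 439--451.

\bibitem{W}
M.~D. Wills,
Hausdorff distance and convex sets,
\emph{J.~Convex Anal.}, \textbf{14} (2007), 109--117.

\end{thebibliography}

\end{document}
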